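# An Exact Threshold for Generic Global Observability of a Bar Tethered to Dual UAVs Subject to Unmodelled Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bar carried by two drones on taut cables is disturbed by a force on each drone and by a force and a torque on the bar. Xu et al. showed that the linearization at an equilibrium is observable from the drones' thrusts and positions with at most two constant disturbances, under mild conditions, but not with three or four. How much more does the nonlinear motion reveal? We call a disturbance unmodelled if the observer assumes only that it is bounded. For known physical parameters, and true disturbances from any fixed smooth finite-parameter family, we prove an exact threshold. If at most one of the three forces is unmodelled, almost every smooth thrust determines the state and all four disturbances globally, from every initial state and on arbitrarily short windows. The torque may be unmodelled as well. If two forces are unmodelled, the pose is undetermined on every smooth flight whose cables are never parallel to the bar. The threshold can be crossed when the disturbances are smoother than the thrust. An explicit, arbitrarily small signal with dense jumps in its $k$th derivative determines the state and all eight physical parameters under arbitrary $C^k$ disturbances. It also determines the disturbances if those on the drones are $C^{k+2}$. All results concern noise-free measurements.

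## I. Introduction

### A. Motivation

Two drones can position and orient a long object by holding it on cables. Sensors on the cables or the load add weight and must be refitted for each cargo. It is therefore attractive to infer the pose from the positions and thrusts that the drones already record.

The obstacle is that a drone feels its cable force only together with its own disturbance, while the payload is disturbed too. Some disturbances, such as a weight error, are described by a few constants. Others, such as gusts, have no reliable model. A designer needs to know which disturbances must be modelled for the pose to be recoverable at all.

### B. Related Works

For a single drone, swing estimators without load sensors are developed in [2] and [3]. In [4], the pendulum frequency is estimated too, and an oscillator model is shown to be locally observable while the load swings. For several drones, [5] studies observability numerically for a point mass without disturbances. In [6], the load state is estimated from drone data during agile flight.

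The closest work is that of Xu, Fan, Wang, Li, Lu, and Qiao [1]. They introduce the four disturbances considered here, assume them constant, and linearize at an equilibrium. Their rank test succeeds under mild conditions for at most two disturbances and fails for three or four. With all four, the rank is 19 out of 24. They note that motion might raise the rank, but set this aside because excitation is transient. We use their model and their device of expressing the cable direction through the cable force. We know of no global result for this system, and of none that allows unmodelled disturbances.

In terms of methods, local rank tests are given in [7] for known inputs and in [8] for unknown inputs. Sussmann [9] proved that, in an analytic system, a generic smooth input separates all states that some input separates. That theorem does not identify those states or treat unknown inputs. Our dimension count follows the pattern of [10] and [11], although here only the input may be perturbed. Treating cable forces as free variables comes from flatness analysis [12]. Section IV builds on signal injection, in which a fast input exposes the input coefficient of an output as a virtual measurement [13].

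### C. Contributions

- For taut flights with known parameters and disturbances from a fixed smooth finite-parameter family, we find exactly which disturbances may be left unmodelled under almost every thrust: the torque and any one of the three forces (Theorem 1).
- In the constant-disturbance setting of [1], all four disturbances become globally observable. One short window of generic thrust suffices for an entire taut flight (Corollary 1). The nonlinear rank condition holds at every state, including equilibria (Proposition 1).
- For a thrust with dense jumps in its $k$th derivative, we recover the state and the physical parameters under four arbitrary $C^k$ disturbances. The disturbances are recovered too if those on the drones are $C^{k+2}$ (Theorem 2). Both smoothness requirements are sharp in the sense of Remark 3.

## II. Problem Formulation

This section fixes the model, the disturbance classes, and the notion of observability.

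### A. Nominal Model

**Table I. Nomenclature** ($i=1,2$)

| Symbol | Meaning |
|---|---|
| $p_0,\ p_i\in\mathbb R^3$ | centers of mass of the bar and of drone $i$ |
| $q_0,\ q_i\in\mathsf S^2$ | directions of the bar and of cable $i$ |
| $a_i\in\mathbb R^3$ | attachment point of cable $i$ on the bar |
| $u_i,\ T_i,\ \mu_i=T_iq_i$ | thrust, tension, and cable force |
| $m_0,m_i,J_0,l_i,\rho_i>0$ | masses, bar inertia, cable lengths, and lever arms |
| $P_j=I_3-q_jq_j^\top$ | projection orthogonal to $q_j$, $j=0,1,2$ |
| $\langle w\rangle=w/\lVert w\rVert$ | direction of a nonzero vector |

As in [1], massless cables of fixed length are attached at the drones' centers of mass, and $u=(u_1,u_2)$ is the input. Put $r_1=\rho_1$, $r_2=-\rho_2$, and $L=\rho_1+\rho_2$. Then

$$
a_i=p_0+r_iq_0=p_i+l_iq_i,\qquad Lq_0=a_1-a_2,\qquad Lp_0=\rho_2a_1+\rho_1a_2. \tag{1}
$$

The configuration is $z=(p_0,q_0,q_1,q_2)\in\mathsf Q=\mathbb R^3\times(\mathsf S^2)^3$. The state $x=(z,\dot z)\in\mathsf{TQ}$ has dimension 18.

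### B. Disturbance Analysis

With $d=(d_{p_0},d_{q_0},d_{p_1},d_{p_2})\in\mathbb R^{12}$, the Newton–Euler equations [1, (5)–(10)] read

$$
m_i\ddot p_i=u_i+d_{p_i}+m_ige_3+\mu_i, \tag{2a}
$$
$$
m_0\ddot p_0=d_{p_0}+m_0ge_3-\mu_1-\mu_2, \tag{2b}
$$
$$
J_0(\ddot q_0+\|\dot q_0\|^2q_0)=P_0(d_{q_0}-r_1\mu_1-r_2\mu_2). \tag{2c}
$$

We call $p_0,p_1,p_2$ the *force channels* and $q_0$ the *torque channel*. Only the torque $q_0\times d_{q_0}$ affects the motion, so equality in that channel means equality of torques. We do not impose the normalization $q_0^\top d_{q_0}=0$ of [1], since a nonzero constant vector cannot stay orthogonal to a freely turning bar.

**Assumption 1.** The true disturbance is $d(t)=D(t,\theta)$, where $D:\mathbb R\times\mathbb R^n\to\mathbb R^{12}$ is a fixed $C^\infty$ map, $n\ge0$, and $\theta$ is unknown.

The choice $D(t,\theta)=\theta$ gives constant disturbances. Polynomial drifts, harmonics of unknown frequency, absent channels, and any single smooth signal are also covered.

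### C. Problem Statement

A *flight* is a solution of (1)–(2) on a nondegenerate compact subinterval of $\mathcal T=[0,t_f]$, with bounded measurable $u,d$ and Lipschitz $x$. Identities involving accelerations or forces are understood almost everywhere. A flight is *taut* if its tensions are bounded below by a positive constant. The data are $u,p_1,p_2$.

Let $\mathcal U\subseteq\{p_0,q_0,p_1,p_2\}$ be the set of *unmodelled* channels. The observer knows the components of $D$ outside $\mathcal U$ and knows nothing about the others.

A *competitor* of a given flight is a taut flight with the same physical parameters and data, whose disturbances outside $\mathcal U$ are those of $D(t,\theta')$ for some $\theta'$. Its disturbances in $\mathcal U$ are arbitrary. The given flight is *$\mathcal U$-observable* if every competitor has the same state and the same four disturbances. This notion is global, since competitors need not be close to the given flight.

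## III. Observability Analysis

In this section, we show that a flight with a distinct competitor must obey an additional scalar differential equation, provided at most one force is unmodelled. Almost every thrust violates all the equations that arise. For two unmodelled forces, we construct competitors.

### A. Model Fundamentals

*1) Elimination of the tensions.* Define

$$
W_{ij}=\frac{I_3}{m_0}+\frac{r_ir_j}{J_0}P_0,\qquad K=\big[q_i^\top W_{ij}q_j\big]_{i,j=1}^2+\operatorname{diag}\Big(\frac1{m_1},\frac1{m_2}\Big).
$$

The matrix $K$ is positive definite, because

$$
s^\top Ks=\sum_i\frac{s_i^2}{m_i}+\frac1{m_0}\Big\|\sum_is_iq_i\Big\|^2+\frac1{J_0}\Big\|P_0\sum_ir_is_iq_i\Big\|^2 .
$$

By (2b) and (2c), $\ddot a_i+\sum_jW_{ij}q_jT_j$ is a smooth function of $(x,d)$. Insert this and (2a) into the cable constraint $q_i^\top(\ddot a_i-\ddot p_i)=-l_i\|\dot q_i\|^2$. The result is

$$
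T=\bar T(x,d)+\tau(u),\qquad \tau(\xi)=-K^{-1}\begin{bmatrix}q_1^\top\xi_1/m_1\\ q_2^\top\xi_2/m_2\end{bmatrix}, \tag{3}
$$

with $\bar T$ smooth. Thus (2) is a smooth control-affine system on $\mathsf{TQ}$. Every smooth function $\varphi(z)$ satisfies

$$
\ddot\varphi=F_\varphi(x,d)+G_\varphi(z)u \tag{4}
$$

with smooth $F_\varphi,G_\varphi$. In particular, for $\xi=(\xi_1,\xi_2)\in\mathbb R^6$,

$$
G_{p_i}\xi=\frac{\xi_i+\tau_i(\xi)q_i}{m_i},\qquad G_{a_i}\xi=-\sum_jW_{ij}q_j\tau_j(\xi). \tag{5}
$$

If only $\xi_i$ is nonzero, then

$$
G_{p_i}\xi=\frac1{m_i}(I_3-\kappa_iq_iq_i^\top)\xi_i,\qquad \kappa_i=\frac{(K^{-1})_{ii}}{m_i}>0. \tag{6}
$$

If $\xi_1\perp q_1$ and $\xi_2\perp q_2$, then $\tau(\xi)=0$, and

$$
G_{a_i}\xi=G_{q_0}\xi=0,\qquad G_{p_i}\xi=\frac{\xi_i}{m_i},\qquad G_{q_i}\xi=-\frac{\xi_i}{m_il_i}. \tag{7}
$$

*2) Cable directions of a competitor.* Consider a smooth taut flight satisfying Assumption 1, and mark a competitor by primes. Define the following functions of $(t,\theta,\theta')$:

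$$
\delta_i=D_{p_i}(t,\theta)-D_{p_i}(t,\theta'),\qquad c=D_{p_0}(t,\theta')-D_{p_0}(t,\theta)-\delta_2 .
$$

If channel $p_i$ is modelled, $i\in\{1,2\}$, then (2a) gives $\mu_i'=\mu_i+\delta_i$. The right side is continuous, and by tautness it never vanishes. Hence

$$
a_i'-a_i=\phi_i:=l_i\big(\langle\mu_i+\delta_i\rangle-\langle\mu_i\rangle\big),\qquad
\Lambda_i:=\frac{\partial\phi_i}{\partial\mu_i}=l_i\Big(\frac{P_i'}{T_i'}-\frac{P_i}{T_i}\Big). \tag{8}
$$

**Lemma 1.** The matrix $\Lambda_i$ is invertible if $\delta_i^\top(2\mu_i+\delta_i)\neq0$ and $\delta_i\times\mu_i\ne0$.

*Proof.* The hypotheses say that $T_i'\neq T_i$ and that $q_i,q_i'$ are independent. The vector $q_i\times q_i'$ is an eigenvector of $\Lambda_i$ with eigenvalue $l_i(1/T_i'-1/T_i)\ne0$. On the plane spanned by $q_i,q_i'$, the matrix acts as $l_i(s's'^\top/T_i'-ss^\top/T_i)$. Here $s\perp q_i$ and $s'\perp q_i'$ are unit vectors in that plane. They are independent, so this restriction is invertible too. ∎

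*3) Regular relations.* Put $\mu=(\mu_1,\mu_2)$ and $Y=(\theta,\theta',q_0,\dot q_0,\Delta,\dot\Delta)$, where $\Delta\in\mathbb R^3$ is an auxiliary variable. A *regular relation* is a pair of equations

$$
\ddot\Delta=\mathcal A(t,Y,\mu,\dot\mu,\ddot\mu),\qquad \Psi(t,Y,\mu,\dot\mu,\ddot\mu)=0. \tag{9}
$$

Here $\Psi$ is scalar, and $\mathcal A,\Psi$ are smooth on an open set on which $\partial\Psi/\partial\ddot\mu\ne0$. A flight *meets* the relation if, for some $\theta'$ and some $C^2$ function $\Delta$, it stays in this open set and satisfies (9) on an open time interval.

By (2c) and Assumption 1, $\ddot q_0$ is a smooth function of $(t,\theta,q_0,\dot q_0,\mu)$. Therefore a scalar equation in $(t,\theta,\theta',q_0,\mu)$ with nonzero $\mu$-gradient becomes a regular relation after two differentiations, with $\mathcal A=0$. We use the same name for such equations.

Fix a smooth map $\pi:\mathbb R\times\mathsf{TQ}\to\mathbb R^6$, which may be a planned thrust or a feedback law. Consider

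$$
u=\pi(t,x)+v(t),\qquad v\in C^\infty(\mathcal T,\mathbb R^6). \tag{10}
$$

A property holds for *almost every* $v$ if it holds both on a residual subset of $C^\infty(\mathcal T,\mathbb R^6)$ and for Lebesgue-almost every polynomial of degree at most

$$
N=2n+26 .
$$

Finitely many such properties hold simultaneously for almost every $v$.

**Lemma 2.** Fix a regular relation. For almost every $v$, no taut flight satisfying Assumption 1 and (10) meets it, whatever its initial state and whatever $\theta$.

The proof is in Appendix A.

### B. Nonlinear Observability Analysis

**Theorem 1.** Let the physical parameters be known.

(i) Fix $D$ and $\pi$, and suppose that $\mathcal U$ contains at most one force channel. For almost every $v$, every taut flight satisfying Assumption 1 and (10) is $\mathcal U$-observable. The same $v$ works for all initial states, all $\theta$, and all subintervals of $\mathcal T$.

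(ii) Choose any two force channels. Consider a taut flight with $C^k$ thrust and disturbances, $0\le k\le\infty$, in which neither cable is ever parallel to the bar. There are infinitely many taut flights with the same data and different payload poses. Their disturbances are $C^k$ and differ from the given ones only in the two chosen channels. In particular, such a flight is not $\mathcal U$-observable if $\mathcal U$ contains two force channels.

*Proof of (i).* Enlarging $\mathcal U$ only adds competitors, and the drones can be interchanged. It suffices to treat $\mathcal U=\{p_0,q_0\}$ and $\mathcal U=\{p_1,q_0\}$.

We name finitely many regular relations, none of which depends on the flight. We then show that a flight meeting none of them is observable. Lemma 2 completes the proof.

*Step 1: elementary relations.* The first relations are

- (a) $\delta_i^\top(2\mu_i+\delta_i)=0$, where $\delta_i\ne0$;
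- (b) $b\times\mu_i=0$, where $b\in\{\delta_1,\delta_2,c,q_0\}$ and $b\neq0$;
- (c) $q_0^\top\langle\mu_1\rangle=\gamma$, where $\gamma\in\{0,l_1/L\}$ and $q_0\ne\pm q_1$.

In (a) and (c), the $\mu$-gradients are $2\delta_i$ and $P_1q_0/T_1$, which are nonzero. In (b), we take each scalar component on the open set where its gradient is nonzero. These three sets cover $\{b\ne0\}$.

Suppose that channel $p_i$ is modelled and $\delta_i$ is not identically zero. Start with an open interval on which $\delta_i\neq0$. Since (a) and (b) are not met, we can shrink it twice so that both hypotheses of Lemma 1 hold. Thus $\Lambda_i$ is invertible on an open interval.

*Step 2: $\mathcal U=\{p_0,q_0\}$.* By (1) and (8), $Lq_0'=Lq_0+\phi_1-\phi_2$. Hence

$$
\|Lq_0+\phi_1-\phi_2\|^2-L^2=0. \tag{11}
$$

The gradient of the left side with respect to $\mu_i$ is $\pm2L\Lambda_iq_0'$. We add (11) to the list, on the open set where its $\mu$-gradient is nonzero.

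If some $\delta_i$ were not identically zero, Step 1 would make the flight meet (11). So $\delta_1=\delta_2=0$, which gives $\mu_i'=\mu_i$ and $a_i'=a_i$. The states agree by (1), and the payload disturbances agree by (2b) and (2c).

*Step 3: a relation for $\mathcal U=\{p_1,q_0\}$.* Set $\Delta=p_0'-p_0$. Equations (1) and (8) give

$$
\rho_2q_0'=\rho_2q_0+\Delta-\phi_2,\qquad \rho_2l_1q_1'=\rho_2l_1q_1+L\Delta-\rho_1\phi_2. \tag{12}
$$

Thus $q_0'$ and $q_1'$ are explicit smooth functions of $(t,Y,\mu)$. Subtracting the two copies of (2b) gives

$$
m_0\ddot\Delta=\mu_1+c-T_1'q_1'. \tag{13}
$$

Write $\simeq$ for equality up to a smooth function of $(t,Y,\mu,\dot\mu)$ that does not depend on the flight. Then

$$
\ddot q_0\simeq0,\qquad \ddot\phi_2\simeq\Lambda_2\ddot\mu_2,\qquad \ddot q_1\simeq P_1\ddot\mu_1/T_1 .
$$

Differentiating $\|q_0'\|^2=\|q_1'\|^2=1$ twice and using (12), we obtain

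$$
q_0'^\top(\ddot\Delta-\Lambda_2\ddot\mu_2)\simeq0,\qquad
q_1'^\top\Big(L\ddot\Delta-\rho_1\Lambda_2\ddot\mu_2+\frac{\rho_2l_1}{T_1}P_1\ddot\mu_1\Big)\simeq0. \tag{14}
$$

Projection of (13) removes the unknown tension and gives $P_1'\ddot\Delta\simeq0$. Together with the second equation in (14), this determines all of $\ddot\Delta$:

$$
\ddot\Delta\simeq\frac1L\,q_1'q_1'^\top\Big(\rho_1\Lambda_2\ddot\mu_2-\frac{\rho_2l_1}{T_1}P_1\ddot\mu_1\Big). \tag{15}
$$

The right side, including the omitted terms, is continuous in time. So $\Delta$ is $C^2$, even though the competitor's unmodelled disturbances were only assumed measurable.

Insert (15) into the first equation in (14). With $\beta=q_0'^\top q_1'$, the result is

$$
\Big(q_0'-\frac{\rho_1}{L}\beta q_1'\Big)^{\!\top}\Lambda_2\ddot\mu_2+\frac{\rho_2l_1}{LT_1}\,\beta\,q_1'^\top P_1\ddot\mu_1\simeq0. \tag{16}
$$

The pair (15)–(16) has the form (9). We add it to the list, on the open set where the coefficient of $\ddot\mu$ in (16) is nonzero.

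*Step 4: uniqueness for $\mathcal U=\{p_1,q_0\}$.* Since $|\beta|\le1$,

$$
\Big\|q_0'-\frac{\rho_1}{L}\beta q_1'\Big\|\ge1-\frac{\rho_1}{L}>0 .
$$

The flight would therefore meet (15)–(16) on any open interval where $\Lambda_2$ is invertible. By Step 1, $\delta_2=0$ throughout, so $\phi_2=0$. Now (12) yields

$$
l_1q_1'-Lq_0'=l_1q_1-Lq_0. \tag{17}
$$

Taking norms shows that $\beta=q_0^\top q_1$.

Suppose that $q_1'\neq q_1$ on an open interval. After shrinking it, one of three cases holds throughout.

1. If $\beta=0$, the flight meets (c).
2. If $q_1'=-q_1$, then (17) gives $\|Lq_0-2l_1q_1\|=L$, so $q_0^\top q_1=l_1/L$. The flight meets (c) if $l_1<L$, and (b) with $b=q_0$ if $l_1=L$. The case $l_1>L$ is impossible.
3. If $\beta\ne0$ and $q_1'\ne\pm q_1$, then $\beta P_1q_1'\ne0$, and the flight meets (15)–(16).

All three are excluded, so $q_1'=q_1$. Equations (17) and (12) give $q_0'=q_0$ and $\Delta=0$.

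Finally, (13) becomes $c=(T_1'-T_1)q_1$, so $c\times\mu_1=0$. Since (b) is not met, $c=0$ and $T_1'=T_1$. The states and tensions agree, and by (2) so do all disturbances. ∎

*Proof of (ii).* The given flight has $z\in C^{k+2}$ and $T\in C^k$.

We use a standard construction for mechanical systems with time-dependent holonomic constraints whose differentials are independent. Differentiating the constraints twice determines the multipliers, as in (3). Near the given trajectory this yields an ordinary differential equation, which below is smooth in the state and $C^k$ in time. Every sufficiently close initial state compatible with the constraints then gives a $C^{k+2}$ solution on the whole interval. Its multipliers are $C^k$ and uniformly close to the given ones, so they remain positive.

*Channels $p_1,p_2$.* Keep $p_1(t),p_2(t),d_{p_0},d_{q_0}$. Solve (2b)–(2c) for $(p_0',q_0')$ under the constraints

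$$
\|p_0'+r_iq_0'-p_i(t)\|=l_i,\qquad i=1,2,
$$

with the tensions as multipliers. Along the given flight, the constraint gradients are $(q_i,r_iP_0q_i)$. A vanishing combination with coefficients $s_i$ has $s_2q_2=-s_1q_1$ and hence $Ls_1P_0q_1=0$. Since $P_0q_1\ne0$, the gradients are independent. The initial pose can therefore vary in a three-dimensional manifold. For each resulting motion, define $d_{p_1}',d_{p_2}'$ by (2a).

*Channels $p_0,p_1$.* Keep $p_1(t),p_2(t),a_2(t),\mu_2(t),d_{p_2},d_{q_0}$. Solve (2c) for $q_0'$ under the constraint

$$
\|a_2(t)+Lq_0'-p_1(t)\|=l_1,
$$

with multiplier proportional to $T_1'$. Along the given flight, its gradient is $LP_0q_1\neq0$, so $q_0'$ can initially vary along a curve. Put $p_0'=a_2+\rho_2q_0'$, and define $d_{p_0}',d_{p_1}'$ by (2b) and (2a).

The channels $p_0,p_2$ are treated symmetrically. ∎

**Corollary 1.** Let the parameters be known and all four disturbances be unknown constants. For almost every $v$, every taut flight that obeys (10) on some subinterval is $\{p_0,q_0\}$-observable on its entire interval. The thrust elsewhere is arbitrary.

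*Proof.* Apply Theorem 1(i) on the subinterval with $D(t,\theta)=\theta$. It identifies the constants $d_{p_1},d_{p_2}$. At all times, (2a) then gives $\mu_i$, and tautness gives $q_i=\langle\mu_i\rangle$. Equations (1) and (2) give the rest. ∎

Transient excitation is thus enough for constant disturbances. The rank test of [1] has the following nonlinear counterpart, proved in Appendix B.

**Proposition 1.** For known parameters, append $\dot d=0$ to (2), and take the outputs $p_1,p_2,q_0^\top d_{q_0}$ used in [1]. The observability rank condition of [7] holds at every point of $\mathsf{TQ}\times\mathbb R^{12}$.

**Table II. Observability results**

| Disturbances | Linearization at an equilibrium [1] | Present results |
|---|---|---|
| At most two, constant | Observable under mild conditions | Globally observable for almost every thrust |
| Three or four, constant | Unobservable | Globally observable for almost every thrust |
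| All four, with the torque and one force unmodelled | Not treated | Globally observable for almost every thrust, under Assumption 1 |
| Two forces unmodelled | Not treated | Unobservable on smooth flights with no cable parallel to the bar |
| Four arbitrary $C^k$ signals, unknown parameters | Not treated | State and parameters determined under probing (Section IV) |

**Remark 1.** The signal $v$ can be chosen arbitrarily small in any $C^k$ norm, so a planned taut flight stays taut and changes arbitrarily little. The exceptional signals depend on $D$. The disturbance family must therefore be fixed before $v$ is chosen.

**Remark 2.** Theorem 1(i) makes no claim at an exact equilibrium under constant thrust, where the analysis of [1] applies. Some excitation is necessary with four disturbances. A bar resting below two fixed drones can be turned about the line through them, and (2) can be solved for constant disturbances that hold it there.

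## IV. Observability under Probing Thrust

The competitors in Theorem 1(ii) may have disturbances as irregular as the thrust. In this section, we show that the obstruction disappears when the disturbances are known to be smoother than the thrust. Assumption 1 is dropped, and the physical parameters may be unknown.

### A. Probing Fundamentals

Let $k\ge0$ be an integer, and let $E_0,\dots,E_5$ be the standard basis of $\mathbb R^6$. A thrust is *$k$-probing* if it is a $k$-fold primitive of a function $w$ with two properties:

- $w$ has one-sided limits everywhere;
- for each $j$, the times at which the jump $w(t^+)-w(t^-)$ is a nonzero multiple of $E_j$ are dense in $\mathcal T$.

For example, add to any $C^k$ thrust the $k$-fold primitive, with zero initial values, of

$$
\varepsilon\sum_{\nu\ge1}4^{-\nu}E_{\nu\bmod6}\sum_{\substack{0<j<2^\nu\\ j\text{ odd}}}\mathbf 1\{t\ge j\,2^{-\nu}t_f\}. \tag{18}
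$$

These jumps occur at distinct times, and their sizes sum to $\varepsilon/2$. Any $\varepsilon>0$ is allowed.

**Lemma 3.** Consider two flights with the same $k$-probing thrust, $C^k$ disturbances, and possibly different parameters. Let $\varphi,\varphi'$ be smooth functions of the configuration.

(a) If $\varphi(z(t))=\varphi'(z'(t))$ for all $t$, then $G_\varphi(z(t))=G'_{\varphi'}(z'(t))$ for all $t$.

(b) If $\varphi(z(t))$ is $C^{k+2}$ on an open interval, then $G_\varphi(z(t))=0$ there.

*Proof.* Both states are $C^k$. This is clear for $k=0$, and for $k\geq 1$ it follows from the differential equation because $u\in C^{k-1}$.

Put $A=G_\varphi-G'_{\varphi'}$ in (a) and $A=G_\varphi$ in (b). Then $A(t)$ is $C^k$, and by (4), $Au$ agrees almost everywhere with a $C^k$ function. Leibniz' rule shows that $Aw$ agrees almost everywhere with a continuous function. Hence $A$ annihilates every jump of $w$. Each continuous function $AE_j$ vanishes on a dense set, and so vanishes identically. ∎

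### B. Recovery of the State, Parameters, and Disturbances

**Theorem 2.** Suppose that two flights have $C^k$ disturbances, the same $k$-probing thrust, and the same drone positions. Then:

(i) They have the same state and the same parameters $m_0,m_1,m_2,J_0,l_1,l_2,\rho_1,\rho_2$.

(ii) There are scalar $C^k$ functions $\sigma_1,\sigma_2$ such that

$$
d_{p_i}'=d_{p_i}-\sigma_iq_i,\qquad d_{p_0}'=d_{p_0}+\sum_j\sigma_jq_j,\qquad P_0d_{q_0}'=P_0\Big(d_{q_0}+\sum_jr_j\sigma_jq_j\Big). \tag{19}
$$

(iii) If the drone disturbances of both flights are $C^{k+2}$, then all four disturbances agree.

*Proof. Step 1: cable lines.* Lemma 3(a) gives $G_{p_i}=G'_{p_i}$. By (6),

$$
\frac{I_3-\kappa_iq_iq_i^\top}{m_i}=\frac{I_3-\kappa_i'q_i'q_i'^\top}{m_i'} .
$$

The left side has the double eigenvalue $1/m_i$ and a smaller simple eigenvalue with eigenvector $q_i$. Hence $m_i'=m_i$ and $q_i'=\pm q_i$. The sign is constant by continuity. Therefore

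$$
a_i'=(1-\lambda_i)p_i+\lambda_ia_i,\qquad \lambda_i=\pm l_i'/l_i .
$$

*Step 2: attachment points.* Lemma 3(a) now gives $G'_{a_i}=(1-\lambda_i)G_{p_i}+\lambda_iG_{a_i}$. Apply this to $\xi$ with $0\neq\xi_j\perp q_j$ for $j=1,2$. Equation (7), used in both flights, yields $0=(1-\lambda_i)\xi_i/m_i$. Thus $\lambda_i=1$, so $l_i'=l_i$, $q_i'=q_i$, and $a_i'=a_i$. By (1), $q_0'=q_0$ and $L'=L$.

*Step 3: payload parameters.* We claim that $0<|q_0^\top q_1|<1$ at some time. Otherwise, by continuity, $q_0^\top q_1$ is constantly $0$, $1$, or $-1$.

If it is $0$, take $\varphi=q_0^\top q_1$ and $\xi=(q_0,0)$. Then (7) gives $G_\varphi\xi=-1/(m_1l_1)$. If it is $\pm1$, take $\varphi=q_1\mp q_0$ and $\xi=(\xi_1,0)$ with $0\ne\xi_1\perp q_1$. Then $G_\varphi\xi=-\xi_1/(m_1l_1)$. In both cases $\varphi$ vanishes along the flight, which contradicts Lemma 3(b).

Fix a time with $0<|q_0^\top q_1|<1$. By (5) and $G_{p_i}=G'_{p_i}$, the maps $\tau$ and $\tau'$ agree. By (3), we can choose $\xi$ with $\tau(\xi)=(1,0)^\top$. Since $G_{a_i}=G'_{a_i}$, equation (5) gives

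$$
\frac{q_1}{m_0}+\frac{r_ir_1}{J_0}P_0q_1=\frac{q_1}{m_0'}+\frac{r_i'r_1'}{J_0'}P_0q_1,\qquad i=1,2 .
$$

The component along $q_0$ gives $m_0'=m_0$. Since $P_0q_1\ne0$, the quantities $\rho_1^2/J_0$ and $\rho_1\rho_2/J_0$ also agree. Their ratio and $L$ determine $\rho_1,\rho_2$, and then $J_0$. Finally, $p_0=a_1-\rho_1q_0$. This proves (i).

*Step 4: disturbances.* Subtracting the two copies of (2) gives (19), with

$$
\sigma_i=T_i'-T_i=q_i^\top(d_{p_i}-d_{p_i}')\in C^k .
$$

Under the hypothesis of (iii), suppose that $\sigma_i\neq0$ on an open interval. There $q_i=\pm\langle d_{p_i}-d_{p_i}'\rangle$ is $C^{k+2}$. Lemma 3(b) gives $G_{q_i}=0$, which contradicts (7). Hence $\sigma_1=\sigma_2=0$. ∎

**Remark 3.** Both smoothness requirements are sharp. By Theorem 1(ii), a $C^k$ thrust cannot replace the probing thrust in part (i). In part (iii), $C^{k+2}$ cannot be lowered to $C^{k+1}$. Indeed, if $d\in C^{k+1}$, then $z\in C^{k+1}$. Formula (19) with $\sigma_1=\sigma_2=1$ then gives different $C^{k+1}$ disturbances that produce the same motion with larger tensions.

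## V. Conclusion

For a bar on two taut cables, the restriction to two constant disturbances belongs to the linearization at an equilibrium. With known parameters and disturbances from a fixed smooth finite-parameter family, almost every thrust determines the state and all four disturbances globally. The torque and one force may be left unmodelled, but two forces may not. If all disturbances are smoother than a probing thrust, the state and physical parameters are determined without any finite-parameter disturbance model.

These are uniqueness results for exact measurements and ideal thrust inputs. They do not establish the convergence of a particular filter, and we report no simulations or experiments. The sensitivity to noise under weak excitation remains to be quantified.

## Appendix

### A. Proof of Lemma 2

Fix a rational time $t$ in the interior of $\mathcal T$, and write $j^Nf=(f,\dot f,\dots,f^{(N)})(t)$. Let $\Omega_t$ be the open set of triples $(\theta,x,j^Nv)$ for which the tensions (3) are positive. Differentiating the equations of motion defines a smooth map

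$$
\Pi(\theta,x,j^Nv)=(\theta,q_0,\dot q_0,j^N\mu).
$$

We first show that $\Pi$ is a submersion on $\Omega_t$. Choose $\theta$, initial values $(p_0,\dot p_0,q_0,\dot q_0)$, and smooth nonvanishing curves $\mu_1,\mu_2$. Solve (2b)–(2c), set $q_i=\langle\mu_i\rangle$, and obtain $p_i$ from (1). Then obtain $u$ from (2a) and $v$ from (10). This produces a local taut flight, and every smooth local taut flight satisfying Assumption 1 and (10) arises in this way.

The construction defines a smooth map

$$
\Sigma(\theta,p_0,\dot p_0,q_0,\dot q_0,j^{N+2}\mu)=(\theta,x,j^Nv).
$$

It is onto $\Omega_t$, since every point of $\Omega_t$ generates such a flight with polynomial $v$. The composition $\Pi\circ\Sigma$ is a coordinate projection. Hence the differential of $\Pi$ is surjective everywhere on $\Omega_t$.

Now differentiate $\Psi$ in time, eliminating $\ddot q_0$ by (2c) and $\ddot\Delta$ by (9). The $j$th derivative $\Psi^{(j)}$ depends on $Y$ and on the derivatives of $\mu$ up to order $j+2$. Moreover,

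$$
\frac{\partial\Psi^{(j)}}{\partial\mu^{(j+2)}}=\frac{\partial\Psi}{\partial\ddot\mu}\ne0 .
$$

By this triangular structure, the $N-1$ functions $\Psi^{(0)},\dots,\Psi^{(N-2)}$ of $(Y,j^N\mu)$ have independent differentials. They remain independent after substitution of the submersion $\Pi$. Their common zero set in the variables $(\theta,x,j^Nv,\theta',\Delta,\dot\Delta)$ is therefore empty or a manifold of dimension

$$
2n+18+6+6(N+1)-(N-1)=6(N+1)-1 .
$$

Its projection $Z_t$ to the space $\mathbb R^{6(N+1)}$ of jets $j^Nv$ is a countable union of compact null sets.

If a flight meets the relation, it does so on an interval containing a rational $t$, and then $j^Nv\in Z_t$. The map $v\mapsto j^Nv$ is continuous and open on $C^\infty(\mathcal T,\mathbb R^6)$, so the preimage of $Z_t$ is meagre. On polynomials of degree at most $N$ it is a linear isomorphism, so there the preimage is null. Taking the union over rational $t$ proves the lemma. ∎

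### B. Proof of Proposition 1

Fix a base point. Call a function *known* if, near that point, it is a smooth function of finitely many iterated Lie derivatives of the outputs along the drift and input fields. Known functions are closed under smooth operations and these Lie derivatives. It suffices to show that all coordinates are known.

The functions $p_i$, $F_{p_i}$, and $G_{p_i}$ are known. By (6), so is $\kappa_iq_iq_i^\top$, and division by its trace gives $q_iq_i^\top$. If $q_i^*$ is the value at the base point, then locally $q_i=\langle q_iq_i^\top q_i^*\rangle$. Thus $z$ is known by (1), and so is $\dot z$.

By (2a), the function

$$
q_i\times d_{p_i}=m_i\,q_i\times(F_{p_i}-ge_3)
$$

is known. Choose a constant $\xi$ with $0\neq\xi_j\perp q_j^*$ for $j=1,2$. Differentiating along the drift and then along the input field for $\xi$ shows that $(G_{q_i}\xi)\times d_{p_i}$ is known.

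By (7), the known vectors $q_i$ and $G_{q_i}\xi$ are independent near the base point. The two cross products therefore determine $d_{p_i}$ smoothly. Equation (2a) then gives $\bar T_i$, equation (2b) gives $d_{p_0}$, and equation (2c) gives $P_0d_{q_0}$. The last output supplies $q_0^\top d_{q_0}$. ∎
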